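# The Variational Gap and its Worst Case for Log-Concave Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the best Gaussian approximation can be from a log-concave posterior. For targets on $\mathbb R^d$ with condition number $\kappa$, the standard bound on the reverse KL error of Gaussian variational inference (GVI) is $\frac d2\log\kappa$. We prove that the worst case is $\frac d2\log\log(e\kappa)+O(d)$, uniformly in $d$ and $\kappa$, and we identify the $O(d)$ term when $d=o(\log\kappa)$. Other variational families of comparable size do no better: when $d\ge\log\kappa$, no family described by nearly $d^2$ bits improves even the leading constant. As a consequence of the Gaussian bounds, GVI underestimates the posterior variance by a factor $O(\log\kappa)$ in geometric mean over principal directions, and this order is attained.

## 1 Introduction

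Variational inference (VI) replaces a posterior by the member of a tractable family that is closest in reverse KL divergence. The remaining divergence is the *variational gap*. It is also the amount by which the optimized evidence lower bound falls short of the log marginal likelihood. Understanding this error, and the underestimation of variance that accompanies it, is a long-standing problem (Blei et al., 2017).

The standard model in the theory of Gaussian VI is a target proportional to $e^{-V}$, where $V$ is $\alpha$-strongly convex and $\beta$-smooth. Write $\kappa=\beta/\alpha$. The Gaussian centered at the mode with covariance $I/\beta$ has density at most $\kappa^{d/2}$ times that of the target (Dwivedi et al., 2019). Hence

$$
\text{variational gap}\le\frac d2\log\kappa. \tag{1}
$$

To our knowledge, no better dependence on large $\kappa$ was known under curvature bounds alone. With $n$ observations, $\kappa$ can grow linearly in $n$. The bound (1) then permits an error as large as the entire BIC penalty $\frac d2\log n$.

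The corresponding question for forward KL is classical. An $O(d)$ bound for all log-concave targets is equivalent to Bourgain's slicing conjecture (Bobkov and Madiman, 2011), which is now a theorem (Klartag and Lehec, 2025). Reverse KL behaves differently, because it charges the approximation for its own tails.

We prove three kinds of results.

- **The worst-case Gaussian gap.** It equals $\frac d2\log\log(e\kappa)+O(d)$ for all $d$ and $\kappa$ (Theorems 2.1 and 2.3). The upper bound is attained by matching moments and dividing the covariance by a multiple of $\log(e\kappa)$.

- **A lower bound for all small families.** For $d\ge\log\kappa$, the same leading term is unavoidable for every location-scale family, and for every other family of nearly quadratic metric entropy (Theorem 3.1).

- **Guarantees for evidence and covariance.** The evidence lower bound is accurate to $O(d\log\log n)$ on every dataset. The worst-case shrinkage of variance is $\Theta(\log\kappa)$ in geometric mean (Section 4).

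### 1.1 Related work

Much of the theory of GVI concerns computing the optimal Gaussian (Challis and Barber, 2013; Lambert et al., 2022; Park et al., 2026). Katsevich and Rigollet (2024) analyze its accuracy in a large-sample regime, where control of higher derivatives makes the posterior nearly Gaussian. Margossian and Saul (2023) quantify variance and entropy deficits for factorized approximations of Gaussian targets. Our targets may be far from Gaussian.

The upper bound uses the stochastic localization of Eldan (2013), who also controlled powers of the covariance process through third moments. Eldan and Lehec (2014) and Bizeul and Klartag (2025) use localization to compare norms of log-concave and Gaussian vectors. These are the closest results to our Proposition 2.2. They control extreme eigenvalues and lose powers of $\log d$, a loss that is unavoidable for general norms. For smooth functions we only need most eigenvalues to behave well. Estimates on the number of atypical eigenvalues appear in Guan (2024). The final step of our proof is a diffusion comparison of the kind introduced by Hajek (1985).

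The exact constant adapts the volume-ratio argument of Ball (1991). Section 3 uses a device of Park et al. (2026): a squared-hinge penalty of weight $\kappa$ in a random direction, which makes a rare tail event affect the objective. They use one such penalty against Gaussian approximations to prove a query lower bound. We use many penalties and treat arbitrary approximating densities.

### 1.2 Problem setup

After rescaling we may take $\alpha=1$. Let $\mathcal V_d(\kappa)$ be the set of differentiable, $1$-strongly convex functions on $\mathbb R^d$ with $\kappa$-Lipschitz gradient. For $V\in\mathcal V_d(\kappa)$, let $\pi_V=Z_V^{-1}e^{-V}$ have mean $\mu$, covariance $S$ and mode $x_\star$. Strong convexity gives $S\preceq I$. Define

$$
\Delta(V):=\min_{q\text{ Gaussian}}\mathrm{KL}(q\|\pi_V),
\qquad
\Delta(d,\kappa):=\sup_{V\in\mathcal V_d(\kappa)}\Delta(V).
$$

The minimizer $q_\star=\mathcal N(m_\star,\Sigma_\star)$ is unique. With $H$ denoting differential entropy,

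$$
\mathrm{KL}(q\|\pi_V)=\mathbb E_qV-\mathbb E_{\pi_V}V+H(\pi_V)-H(q). \tag{2}
$$

We write $\gamma=\mathcal N(0,I_d)$ and $G\sim\gamma$, and $\mathbb B$ is the Euclidean unit ball. The letters $c,C$ denote positive universal constants.

**Lemma 1.1.** *Both $\mathbb E_{\pi_V}V$ and $\mathbb E_{q_\star}V$ lie in $[\min V,\ \min V+d]$.*

We also need one result from convex geometry. A random vector is *isotropic* if it has mean zero and identity covariance. Let $\Lambda_d$ be the smallest constant such that

$$
\operatorname{Var}(Z^\top MZ)\le\Lambda_d\|M\|_F^2 \tag{3}
$$

for all isotropic log-concave $Z$ in $\mathbb R^d$ and all symmetric $M$. The Gaussian case shows that $\Lambda_d\ge2$.

**Fact 1.2.** $\sup_d\Lambda_d<\infty$.

Indeed, the Kannan–Lovász–Simonovits theorem states that $\operatorname{Var}f(Z)\le C\,\mathbb E\|\nabla f(Z)\|^2$ for every isotropic log-concave $Z$ and every locally Lipschitz $f$; see Bizeul et al. (2026). Apply it to $f(z)=z^\top Mz$. The quadratic case is due to Letwin (2026). We keep $\Lambda_d$ explicit to show where this recent result enters. The earlier estimate of Klartag (2023) gives $\Lambda_d\le C\log(2d)$.

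## 2 The worst-case gap of Gaussian approximation

Moment matching alone can incur reverse KL of order $\kappa d$, since it may place constant mass beyond a steep wall in every coordinate. A logarithmic shrinkage always repairs this.

**Theorem 2.1.** *Let $V\in\mathcal V_d(\kappa)$ and $p=1+\lfloor\log\kappa\rfloor$. The Gaussian $q=\mathcal N\big(\mu,\,S/(15\Lambda_dp)\big)$ satisfies*

$$
\mathrm{KL}(q\|\pi_V)\le\frac d2\log\big(16\Lambda_d\log(e\kappa)\big)\le\frac d2\log\log(e\kappa)+Cd.
$$

The main step says that a log-concave vector dominates a small Gaussian on smooth convex functions, up to an exponentially small error per coordinate.

**Proposition 2.2.** *Let $X$ be isotropic and log-concave in $\mathbb R^d$, let $p\ge1$ be an integer, and set $s^2=1/(15\Lambda_dp)$. Every convex $f$ with $b$-Lipschitz gradient satisfies*

$$
\mathbb Ef(sG)\le\mathbb Ef(X)+\tfrac12\,b\,s^2e^{-p}d.
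$$

To prove it, we use a martingale that is dominated by $X$ in convex order and compare it with a slow Brownian motion. Errors arise only along directions in which the martingale's diffusion matrix has become small. A bound on negative moments shows that, up to time of order $1/p$, these directions make up an expected fraction at most $e^{-p}$.

The next theorem gives a matching lower bound and identifies the second term in low dimension.

**Theorem 2.3.** *As $\kappa\to\infty$, uniformly in $d$,*

$$
\frac{\Delta(d,\kappa)}d\ge\frac12\log\frac{e\log\kappa}{\pi}-o(1).
$$

*If $d=o(\log\kappa)$, then $\Delta(d,\kappa)/d=\frac12\log\frac{e\log\kappa}{\pi}+o(1)$.*

The extremal targets are products of nearly exponential laws with a steep wall at the origin. Since the gap is nonnegative, the two theorems give

$$
\Big|\Delta(d,\kappa)-\frac d2\log\log(e\kappa)\Big|\le Cd
\qquad\text{for all }d\ge1,\ \kappa\ge1. \tag{4}
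$$

Appendix A contains the proofs.

## 3 A lower bound for every small variational family

The targets in Theorem 2.3 are product measures, so one might hope to avoid the loss by changing the base distribution. We show that this does not help in the worst case.

Let $\mathcal Q$ be any family of probability densities on $\mathbb R^d$. We say that $\mathcal Q$ has *size at most $P$* if

$$
\{q\in\mathcal Q:\mathbb E_q\|X\|^2\le\kappa d\}
$$

can be covered by at most $e^P$ balls of radius $\sqrt{d/\kappa}$ in the Wasserstein distance $W_2$.

**Theorem 3.1.** *Let $\kappa\ge e$ and $P\ge d^2$. For every family $\mathcal Q$ of size at most $P$, there is $V\in\mathcal V_d(\kappa)$ such that*

$$
\inf_{q\in\mathcal Q}\mathrm{KL}(q\|\pi_V)\ge\frac d2\log\frac{\min\{d,\log\kappa\}}{\log(eP/d^2)}-Cd.
$$

A family indexed by $P$ bits has size at most $P$. The usual covering bound for Euclidean balls gives two more examples.

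- The affine images of any fixed density have size at most $2d^2\log(3\kappa)$. We may assume that the base has finite variance and is isotropic. The parameters $(m,A)$ then lie in a ball of radius $\sqrt{\kappa d}$, and their Euclidean distance bounds $W_2$.
- A flow with $k$ parameters in a ball of radius $R$, whose law is $L$-Lipschitz in the parameters under $W_2$, has size at most $k\log(1+2LR\sqrt\kappa)$.

If $d\ge\log\kappa$ and $P\le d^2\exp((\log\kappa)^{o(1)})$, the lower bound is $(1-o(1))\frac d2\log\log\kappa$. Gaussians are therefore minimax optimal to leading order among all such families. In these dimensions, a worst-case gap of $O(d)$ requires $P\ge d^2\kappa^{\Omega(1)}$.

The argument has three steps, which Appendix B carries out in full.

**The random target.** We add $M\asymp P/d$ steep walls in random directions to a standard Gaussian potential. They lie at distance $r\asymp\sqrt{\log(M/d)}$ from the origin, so they change the log normalizing constant by at most $d$.

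**Entropy forces tails.** A density of large entropy has a part on which it is bounded. That part must reach beyond almost every wall, by the following lemma.

**Lemma 3.2.** *There are universal constants $c_0,\ell_0>0$ with the following property. Let $\ell_0\le\ell\le d$, and let $X$ have density at most $D^d$. If $v$ is uniform in $\mathbb B$, then with probability at least $1-e^{-d}$ over $v$,*

$$
\mathbb P_X\big(|v^\top X|>c_0\sqrt\ell/D\big)>e^{-\ell/2}.
$$

**The union bound.** A fixed density avoids half of the walls with probability $e^{-\Omega(Md)}$. This is small enough to handle a cover of $\mathcal Q$. Each member must then either give up entropy or pay a penalty polynomial in $\kappa$.

**Remark 3.3.** The minimum with $d$ cannot be removed. By Lemma A.2 with $K=\{V\le\min V+2d\}$, uniform laws on ellipsoids achieve a gap of at most $\frac d2\log d+Cd$ for every $\kappa$.

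## 4 Consequences for evidence and covariance

Consider a prior $\mathcal N(0,\tau^2I)$ and $n$ observations whose negative log-likelihoods are convex and $b$-smooth. Logistic and probit regression with bounded features are examples. The posterior has $\kappa\le1+\tau^2bn$, so Theorem 2.1 gives

$$
0\le\log(\text{evidence})-\max_{q\text{ Gaussian}}\mathrm{ELBO}(q)\le\frac d2\log\log\big(e(1+\tau^2bn)\big)+Cd.
$$

The error is of lower order than the BIC penalty on every dataset, including separable and misspecified ones.

The gap also determines the distortion of the covariance. Write $t_\pm=\max\{\pm t,0\}$.

**Theorem 4.1.** *Let $V\in\mathcal V_d(\kappa)$, and let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $S^{-1/2}\Sigma_\star S^{-1/2}$. Then*

$$
\sum_i(\log\lambda_i)_+\le Cd,
\qquad
\Big|\sum_i(\log\lambda_i)_--2\Delta(V)\Big|\le Cd.
$$

*In particular,*

$$
\frac{c}{\log(e\kappa)}\le\Big(\frac{\det\Sigma_\star}{\det S}\Big)^{1/d}\le C,
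$$

*and the lower bound is attained up to a universal factor for every $d$ and $\kappa$.*

The proof is in Appendix C. The theorem controls averages over principal directions. It does not assert a logarithmic bound for each marginal variance.

## 5 Conclusion

Under curvature bounds alone, the worst-case error of GVI is $\frac12\log\log\kappa+O(1)$ nats per dimension. Once $d\ge\log\kappa$, no family of comparable size has a smaller leading term. We leave two questions open: whether the constant in Theorem 2.3 is exact in all dimensions, and whether larger families attain the tradeoff in Theorem 3.1.

## Appendix A. Proofs for Sections 1 and 2

**Proof of Lemma 1.1.** Convexity gives $V(x)-\min V\le\nabla V(x)^\top(x-x_\star)$. Under $\pi_V$, the right side has mean $d$ by integration by parts. Optimality of $q_\star$ under translations and dilations gives $\mathbb E_{q_\star}\nabla V=0$ and $\mathbb E_{q_\star}[\nabla V(X)^\top(X-m_\star)]=d$. So the right side also has mean $d$ under $q_\star$. ∎

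### A.1 The upper bound

Let $\nu$ be a compactly supported isotropic log-concave density. Following Eldan (2013), define

$$
\nu_t(x)\propto\exp\big(\theta_t^\top x-\tfrac12x^\top B_tx\big)\nu(x),
$$

with mean $a_t$ and covariance $A_t$, by

$$
d\theta_t=A_t^{-1}a_t\,dt+A_t^{-1/2}dW_t,\qquad dB_t=A_t^{-1}dt,\qquad\theta_0=0,\quad B_0=0.
$$

Here $W$ is a standard Brownian motion. The coefficients are smooth in $(\theta,B)$, so a solution exists up to a possible explosion time. Each $\nu_t$ is log-concave. Itô's formula gives

$$
d\nu_t(x)=\nu_t(x)(x-a_t)^\top A_t^{-1/2}dW_t,\qquad da_t=A_t^{1/2}dW_t,
$$

$$
dA_t=\int(x-a_t)(x-a_t)^\top\big[(x-a_t)^\top A_t^{-1/2}dW_t\big]\nu_t(x)\,dx-A_t\,dt.
$$

**Lemma A.1.** *The process exists for all time, and $\mathbb E\operatorname{tr}A_t^{-p}\le d\exp(2\Lambda_dp^2t)$ for every integer $p\ge1$.*

*Proof.* Fix a time and work in an eigenbasis of $A=A_t$, with eigenvalues $\lambda_i$. Let $Z=A^{-1/2}(X-a_t)$ with $X\sim\nu_t$, and put $T_{ijk}=\mathbb E_{\nu_t}[Z_iZ_jZ_k]$. For the matrix $M=(T_{ijk})_{j,k}$, Cauchy–Schwarz and (3) give

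$$
\|M\|_F^2=\operatorname{Cov}(Z_i,Z^\top MZ)\le\sqrt{\Lambda_d}\,\|M\|_F.
$$

Thus $\sum_{j,k}T_{ijk}^2\le\Lambda_d$ for each $i$.

The martingale part of $dA_t$ is $\sum_kH_k\,dW_t^k$, where $(H_k)_{ij}=\sqrt{\lambda_i\lambda_j}\,T_{ijk}$. For $\Psi(A)=\operatorname{tr}A^{-p}$ we have

$$
D\Psi(A)[-A]=p\Psi(A),\qquad D^2\Psi(A)[H,H]=p\sum_{m=0}^p\operatorname{tr}\big(A^{-1-m}HA^{-1-(p-m)}H\big).
$$

Weighted AM–GM gives $\sum_{m=0}^p\lambda_i^{-m}\lambda_j^{-(p-m)}\le\frac{p+1}2(\lambda_i^{-p}+\lambda_j^{-p})$. By the symmetry of $T$, the drift of $\Psi(A_t)$ is therefore

$$
p\Psi+\frac p2\sum_{i,j,k}T_{ijk}^2\sum_{m=0}^p\lambda_i^{-m}\lambda_j^{-(p-m)}
\le\Big(p+\frac{p(p+1)}2\Lambda_d\Big)\Psi\le2\Lambda_dp^2\Psi.
$$

Let $\tau_n$ be the first time at which $\Psi(A_t)\ge n$. Before $\tau_n$ the coefficients of the equation are bounded, so there is no explosion. Grönwall's inequality gives $\mathbb E\Psi(A_{t\wedge\tau_n})\le d\exp(2\Lambda_dp^2t)$. By Markov's inequality, $\tau_n\to\infty$ almost surely. Fatou's lemma finishes the proof. ∎

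**Proof of Proposition 2.2.** Suppose first that $X$ has compact support, and run the process from its density. Since $\int f\nu_t$ is a bounded martingale, Jensen's inequality gives $\mathbb Ef(a_t)\le\mathbb Ef(X)$.

Put $\sigma^2=e^{-2}$ and $t_1=s^2/\sigma^2$, so that $t_1\le1/(2\Lambda_dp)$. Define

$$
u(t,x)=\mathbb Ef\big(x+\sigma\sqrt{t_1-t}\,G\big).
$$

For $t<t_1$ this function is smooth, with $\partial_tu=-\frac{\sigma^2}2\operatorname{tr}\nabla^2u$ and $0\preceq\nabla^2u\preceq bI$. The processes $a_t$ and $A_t$ are bounded. Itô's formula and continuity at $t_1$ give

$$
\begin{aligned}
\mathbb Ef(a_{t_1})-\mathbb Ef(sG)
&=\frac12\,\mathbb E\int_0^{t_1}\operatorname{tr}\big[\nabla^2u(t,a_t)(A_t-\sigma^2I)\big]\,dt\\
&\ge-\frac b2\int_0^{t_1}\mathbb E\operatorname{tr}(\sigma^2I-A_t)_+\,dt.
\end{aligned}
$$

For $\lambda>0$ we have $(\sigma^2-\lambda)_+\le\sigma^2(\sigma^2/\lambda)^p$. By Lemma A.1, the last integrand is at most $\sigma^2e^{-2p}\cdot de^p$. Since $\sigma^2t_1=s^2$, the claim follows.

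For general $X$, condition on $\|X\|\le n$. The resulting mean $\mu_n$ and covariance $S_n$ tend to $0$ and $I$. Apply the compact case to the standardized vector and the function $f(\mu_n+S_n^{1/2}\,\cdot)$, and let $n\to\infty$. The expectations converge because $f$ grows at most quadratically. ∎

**Proof of Theorem 2.1.** The function $f(z)=V(\mu+S^{1/2}z)$ is convex with $\kappa$-Lipschitz gradient, and $\kappa\le e^p$. Proposition 2.2 gives $\mathbb E_qV\le\mathbb E_{\pi_V}V+s^2d/2$. Gaussians maximize entropy at a given covariance, so $H(\pi_V)-H(q)\le\frac d2\log(1/s^2)$. By (2) and $s^2\le1/30$,

$$
\mathrm{KL}(q\|\pi_V)\le\frac d2\log\big(15e^{1/30}\Lambda_dp\big)\le\frac d2\log\big(16\Lambda_d\log(e\kappa)\big).
$$

Fact 1.2 gives the second inequality of the theorem. ∎

### A.2 The exact constant

We use the geometric Brascamp–Lieb inequality (Ball, 1991). If unit vectors $u_j$ and weights $c_j>0$ satisfy $\sum_jc_ju_ju_j^\top=I$, then all integrable $f_j\ge0$ satisfy

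$$
\int_{\mathbb R^d}\prod_jf_j(u_j^\top x)^{c_j}\,dx\le\prod_j\Big(\int_{\mathbb R}f_j\Big)^{c_j}.
$$

**Lemma A.2.** *Let $V$ be convex and differentiable, and let $K$ be a convex body. There is an ellipsoid $m+A\mathbb B\subseteq K$, with $A\succ0$, such that*

$$
\int_Ke^{-V}\le e^{d-V(m)}\det A.
$$

*Proof.* Choose an inscribed ellipsoid maximizing $e^{-V(m)}\det A$. By affine invariance, assume $m=0$ and $A=I$. Let $U$ be the set of unit vectors at which the support function of $K$ equals $1$. It is compact and nonempty.

We claim that $(-\nabla V(0),I)$ lies in the convex cone generated by $\{(u,uu^\top):u\in U\}$. This cone is closed, because the generators form a compact set and their matrix parts have trace one. If the claim fails, separation gives a vector $y$ and a symmetric matrix $B$ such that

$$
y^\top u+u^\top Bu\le0\quad\text{on }U,
\qquad
\operatorname{tr}B-\nabla V(0)^\top y>0.
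$$

Subtracting a small multiple of $I$ from $B$ makes the first inequality strict and preserves the second. On unit vectors, the support function of $ty+(I+tB)\mathbb B$ is $1+t(y^\top u+u^\top Bu)+O(t^2)$. For small $t>0$, this ellipsoid lies in $K$ and has a larger objective, a contradiction.

Hence there are finitely many $u_j\in U$ and $c_j>0$ with $\sum_jc_ju_ju_j^\top=I$ and $\sum_jc_ju_j=-\nabla V(0)$. Taking traces gives $\sum_jc_j=d$. By convexity,

$$
e^{-V(x)}\mathbf 1_K(x)\le e^{-V(0)}\prod_j\Big(e^{u_j^\top x}\,\mathbf 1\{u_j^\top x\le1\}\Big)^{c_j}.
$$

Apply the Brascamp–Lieb inequality with $\int_{-\infty}^1e^t\,dt=e$. ∎

**Proof of Theorem 2.3.** *Lower bound.* Put $a=\log\kappa$ and

$$
w(x)=\tfrac12x^2+ax+\tfrac{\kappa-1}2x_-^2.
$$

Then $w\in\mathcal V_1(\kappa)$ and $Z_w\ge\int_0^\infty e^{-ax-x^2/2}dx=(1-o(1))/a$.

Let $g\sim\mathcal N(0,1)$. Choose $R$ so that $\delta:=\mathbb P(g\le-R)=a^3/(\kappa-1)$. Then $R^2=(2+o(1))\log\kappa$. The variable $Y=a\,\mathbf 1\{g\le-R\}/\delta$ satisfies

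$$
\mathbb EY=a,\qquad-\mathbb E[Yg]\ge aR,\qquad\mathbb EY^2=(\kappa-1)/a.
$$

For $y\ge0$ we have $\frac{\kappa-1}2x_-^2\ge-yx-\frac{y^2}{2(\kappa-1)}$. Take $x=m+\sigma g$ and $y=Y$. The terms in $m$ cancel in expectation, leaving

$$
\mathbb Ew(m+\sigma g)\ge aR\sigma-\frac1{2a}.
$$

Since $aR\sigma-\log\sigma\ge1+\log(aR)$ for all $\sigma>0$,

$$
\Delta(w)\ge1+\log R-\tfrac12\log(2\pi e)-o(1)=\tfrac12\log\frac{e\log\kappa}\pi-o(1).
$$

Now let $V(x)=\sum_iw(x_i)$. The divergence from a product measure is at least the sum of the marginal divergences. Hence $\Delta(V)\ge d\,\Delta(w)$.

*Upper bound.* Suppose $\eta:=d/\log\kappa\to0$. Take any $V\in\mathcal V_d(\kappa)$, normalized so that $\min V=0$. Put $h=d\eta^{-1/4}$ and $K=\{V\le h\}$. Lemma 1.1 and Markov's inequality give $\pi_V(K)\ge1-\eta^{1/4}$. The ellipsoid of Lemma A.2 therefore satisfies

$$
\log Z_V\le d-V(m)+\log\det A+o(1). \tag{5}
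$$

Define $F(z)=\frac12[V(m+Az)+V(m-Az)]-V(m)$. This function is convex, vanishes at $0$, and is at most $h$ on $\mathbb B$. So $F(z)\le h\|z\|$ on $\mathbb B$. Strong convexity gives $K\subseteq x_\star+\sqrt{2h}\,\mathbb B$, so $\|m-x_\star\|$ and $\|A\|_{\rm op}$ are at most $\sqrt{2h}$. Smoothness then gives $F(z)\le4\kappa h\|z\|^2$ for $\|z\|>1$.

Set $u=\sqrt{2\log(\kappa\log\kappa)}$, $R=\sqrt d+u$ and $q=\mathcal N(m,A^2/R^2)$. Integrating the bound $\mathbb P(\|G\|>\sqrt d+t)\le e^{-t^2/2}$ gives

$$
\mathbb E\big[\|G\|^2\mathbf 1\{\|G\|>R\}\big]\le(R^2+2R/u+2/u^2)e^{-u^2/2}\le\frac{5R^2}{\kappa\log\kappa}.
$$

Therefore

$$
\mathbb E_qV-V(m)=\mathbb EF(G/R)\le\frac{h\sqrt d}R+\frac{20h}{\log\kappa}=o(d).
$$

Combining this with (5) yields $\mathrm{KL}(q\|\pi_V)\le d+d\log R-\frac d2\log(2\pi e)+o(d)$, uniformly in $V$. Since $R^2=(2+o(1))\log\kappa$, this matches the lower bound. ∎

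## Appendix B. Proofs for Section 3

We use three published results. Here $K^\circ$ denotes the polar of $K$.

**(i) Random Santaló inequality** (Cordero-Erausquin et al., 2015). Let $X_1,\dots,X_N$ be independent vectors in $\mathbb R^d$ with densities at most $1$. Let $Z_1,\dots,Z_N$ be independent and uniform on the centered ball of volume $1$. If a measure $\omega$ has a radial nonincreasing density, then

$$
\mathbb E\,\omega\big(\operatorname{conv}\{\pm X_i\}^\circ\big)\le\mathbb E\,\omega\big(\operatorname{conv}\{\pm Z_i\}^\circ\big).
$$

**(ii) Šidák's inequality** (Šidák, 1967). The standard Gaussian measure of an intersection of symmetric slabs is at least the product of their measures.

**(iii) Sample covariance** (Vershynin, 2018, Theorem 4.6.1). There is a universal $C_0$ such that, if $M\ge d$ and $v_1,\dots,v_M$ are independent and uniform in $\mathbb B$, then $\frac dM\sum_jv_jv_j^\top\preceq C_0I$ with probability at least $3/4$.

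**Proof of Lemma 3.2.** By scaling, assume $D=1$. Set

$$
c_0=\frac{e^{-4}}{4\sqrt{2\pi e}},\qquad u=c_0\sqrt\ell,\qquad\delta=e^{-\ell/2},\qquad N=\lfloor d/\delta\rfloor.
$$

Let $Z$ be uniform on the centered ball of volume $1$, whose radius satisfies $R_d\ge\sqrt{d/(2\pi e)}$. Its first coordinate, divided by $R_d$, has density at least $c\sqrt d\,(1-t^2)^{(d-1)/2}$ on $[-1,1]$. Put $t_0=\frac14\sqrt{\ell/d}\le\frac14$, so that $t_0R_d\ge e^4u$. Integrating over $[t_0,2t_0]$ gives

$$
\mathbb P(|Z^{(1)}|>e^4u)\ge c\sqrt\ell\,e^{-\ell/4}\ge10\delta,
$$

provided $\ell_0$ is large enough.

Apply (i) to independent copies of $X$, with $\omega$ the law of $v/u$. By Fubini's theorem,

$$
\mathbb E_v\big[\mathbb P_X(|v^\top X|\le u)^N\big]
\le\mathbb E_v\big[\mathbb P_Z(|v^\top Z|\le u)^N\big]
\le e^{-4d}+(1-10\delta)^N\le2e^{-4d}.
$$

The middle inequality separates the event $\|v\|<e^{-4}$, which has probability $e^{-4d}$.

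If $v$ violates the conclusion of the lemma, the integrand on the left is at least $(1-\delta)^N\ge e^{-2d}$. Such $v$ therefore have probability at most $2e^{-2d}\le e^{-d}$. ∎

**Proof of Theorem 3.1.** Put

$$
\ell=\min\{d,\log\kappa\},\qquad\rho=\log(eP/d^2),\qquad L=\tfrac12\log(\ell/\rho)-C_1,
$$

where $C_1$ is a large universal constant. We prove the lower bound $(L-1)d$, so we may assume $L>0$. Then $\ell\ge e^{2C_1}$. In particular $\ell$, $d$ and $\kappa$ exceed any required universal threshold, and $L+2\le\ell$.

*The target.* Let $M=\lceil8P/d\rceil$ and $r=\sqrt{2\log(2M/d)}$, so that $1\le r^2\le6\rho$. Draw $v_1,\dots,v_M$ independently and uniformly from $\mathbb B$, and define

$$
\Phi(x)=\frac dM\sum_{j=1}^M(|v_j^\top x|-r)_+^2,
\qquad
V(x)=\frac12\|x\|^2+\frac{\kappa-1}{2C_0}\Phi(x).
$$

On the event in (iii), $V\in\mathcal V_d(\kappa)$ and $\sqrt\Phi$ is $\sqrt{C_0}$-Lipschitz. By (ii), $\gamma(\Phi=0)\ge(1-e^{-r^2/2})^M\ge e^{-d}$. Hence every density $q$ satisfies

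$$
\mathrm{KL}(q\|\pi_V)\ge\mathrm{KL}(q\|\gamma)+\frac{\kappa-1}{2C_0}\mathbb E_q\Phi-d. \tag{6}
$$

It remains to treat $\mathcal Q_0=\{q\in\mathcal Q:\mathrm{KL}(q\|\gamma)\le Ld\}$.

*One density.* Fix $q\in\mathcal Q_0$. Since $\mathbb E_q(\log\frac q\gamma)_+\le Ld+1$, Markov's inequality shows that the set $E=\{q\le e^{(L+2)d}\gamma\}$ has $q(E)\ge1/(L+2)$. The conditional density of $q$ on $E$ is at most $D^d$, where $D=e^{L+3}$. For large $C_1$,

$$
c_0\sqrt\ell/D=c_0e^{C_1-3}\sqrt\rho\ge2r.
$$

By Lemma 3.2, each $v_j$ independently satisfies

$$
\mathbb E_q(|v_j^\top X|-r)_+^2\ge\frac{r^2e^{-\ell/2}}{L+2}\ge\frac1{\sqrt\kappa\log\kappa}
$$

with probability at least $1-e^{-d}$. The probability that half or more of them fail is at most $2^Me^{-dM/2}\le e^{-2P}$. Outside that event,

$$
\mathbb E_q\Phi\ge\frac d{2\sqrt\kappa\log\kappa}. \tag{7}
$$

*All densities.* For $q\in\mathcal Q_0$, the Donsker–Varadhan inequality gives $\frac14\mathbb E_q\|X\|^2\le Ld+\frac d2\log2$. So $\mathbb E_q\|X\|^2\le\kappa d$, and the cover in the definition of size applies to $\mathcal Q_0$. Before drawing the $v_j$, select one member of $\mathcal Q_0$ from each covering ball that meets it.

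With probability at least $3/4-e^{-P}>0$, the event in (iii) holds and every selected member satisfies (7). Fix such an outcome. Every $q\in\mathcal Q_0$ is within $2\sqrt{d/\kappa}$ of a selected member in $W_2$. The Lipschitz bound on $\sqrt\Phi$ gives

$$
\sqrt{\mathbb E_q\Phi}\ge\sqrt{\frac d{2\sqrt\kappa\log\kappa}}-2\sqrt{\frac{C_0d}\kappa}\ge\sqrt d\,\kappa^{-1/3}.
$$

The penalty in (6) is then at least $c\kappa^{1/3}d\ge Ld$. Thus $\mathrm{KL}(q\|\pi_V)\ge(L-1)d$ for every $q\in\mathcal Q$. ∎

## Appendix C. Proofs for Section 4

The slicing theorem (Klartag and Lehec, 2025) states that every isotropic log-concave density on $\mathbb R^k$ is bounded by $C^k$. Its entropy therefore lies in $[-Ck,Ck]$, the upper bound being the Gaussian maximum.

**Proof of Theorem 4.1.** The gap and the conclusion of Lemma 1.1 are affine invariant. We may thus assume that $\pi_V$ is isotropic and $\min V=0$. Then $|H(\pi_V)|\le Cd$ and $H(q_\star)=\frac12\sum_i\log(2\pi e\lambda_i)$. By (2) and Lemma 1.1,

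$$
\Big|\sum_i\log\lambda_i+2\Delta(V)\Big|\le Cd. \tag{8}
$$

Let $X\sim q_\star$ and $Y\sim\pi_V$ be independent. Convexity gives $\mathbb EV((X+Y)/2)\le d$. Applying (2) to the law of $(X+Y)/2$ and using $\mathrm{KL}\ge0$, we obtain

$$
H(X+Y)\le H(\pi_V)+d+d\log2\le Cd.
$$

Let $\Pi$ project onto the eigenspaces of $\Sigma_\star$ with $\lambda_i\ge1$, and let $\Pi^\perp=I-\Pi$. The vector $\Pi X$ is independent of $(\Pi^\perp X,Y)$. The chain rule and the fact that conditioning reduces entropy give

$$
\begin{aligned}
H(X+Y)&=H\big(\Pi^\perp(X+Y)\big)+H\big(\Pi(X+Y)\mid\Pi^\perp(X+Y)\big)\\
&\ge H(\Pi^\perp Y)+H(\Pi X)\\
&\ge-Cd+\frac12\sum_i(\log\lambda_i)_+.
\end{aligned}
$$

The last step applies the slicing theorem to the isotropic log-concave marginal $\Pi^\perp Y$. Hence $\sum_i(\log\lambda_i)_+\le Cd$, and (8) gives the estimate for the negative parts. The determinant bounds and their sharpness follow from (8) and (4). ∎

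## References

- K. Ball (1991). Volume ratios and a reverse isoperimetric inequality. *J. London Math. Soc.* 44.
- P. Bizeul and B. Klartag (2025). Distances between non-symmetric convex bodies: optimal bounds up to polylog factors. Preprint.
- P. Bizeul, B. Klartag and J. Lehec (2026). Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474.
- D. Blei, A. Kucukelbir and J. McAuliffe (2017). Variational inference: a review for statisticians. *JASA* 112.
- S. Bobkov and M. Madiman (2011). The entropy per coordinate of a random vector is highly constrained under convexity conditions. *IEEE Trans. Inform. Theory* 57.
- E. Challis and D. Barber (2013). Gaussian Kullback–Leibler approximate inference. *JMLR* 14.
- D. Cordero-Erausquin, M. Fradelizi, G. Paouris and P. Pivovarov (2015). Volume of the polar of random sets and shadow systems. *Math. Ann.* 362.
- R. Dwivedi, Y. Chen, M. Wainwright and B. Yu (2019). Log-concave sampling: Metropolis–Hastings algorithms are fast. *JMLR* 20.
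- R. Eldan (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA* 23.
- R. Eldan and J. Lehec (2014). Bounding the norm of a log-concave vector via thin-shell estimates. *Geometric Aspects of Functional Analysis*.
- Q. Guan (2024). A note on Bourgain's slicing problem. arXiv:2412.09075.
- B. Hajek (1985). Mean stochastic comparison of diffusions. *Z. Wahrsch. Verw. Gebiete* 68.
- A. Katsevich and P. Rigollet (2024). On the approximation accuracy of Gaussian variational inference. *Ann. Statist.* 52.
- B. Klartag (2023). Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*.
- B. Klartag and J. Lehec (2025). Affirmative resolution of Bourgain's slicing problem using Guan's bound. *GAFA* 35.
- M. Lambert, S. Chewi, F. Bach, S. Bonnabel and P. Rigollet (2022). Variational inference via Wasserstein gradient flows. *NeurIPS*.
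- B. Letwin (2026). The KLS constant is $O(\log^{1/4}n)$. Preprint.
- C. Margossian and L. Saul (2023). The shrinkage-delinkage trade-off: an analysis of factorized Gaussian approximations for variational inference. *UAI*.
- J. R. Park, U. Jang and Y. Chen (2026). Acceleration and its limits in Gaussian variational inference. arXiv:2610.21020.
- Z. Šidák (1967). Rectangular confidence regions for the means of multivariate normal distributions. *JASA* 62.
- R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
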